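# Lexicalized Well-Founded Grammars: A Corrected Learnability Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muresan, Muresan and Klavans (2005) state that their relational learner recovers any normalized Lexicalized Well-Founded Grammar from its ordered representative examples and a sublanguage to which it is conform. As printed, this theorem is false, so it cannot be proved at full strength. We exhibit two seven-rule grammars that satisfy all its hypotheses, have different languages, and give the learner identical data. We also prove a corrected theorem for the same algorithm: when the maxima and minima it asks for are well posed, it recovers the grammar if and only if its parser cuts each example at the immediate constituents. The proof consists of one invariant and one comparison between rules.

**Keywords** Grammar induction, constraint-based grammars, representative examples, exact identification.

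## 1. Introduction

A grammar used for language understanding has to assign meanings as well as accept strings, and data annotated with meanings are expensive. Lexicalized Well-Founded Grammars (LWFGs) were designed to be learned from a few such examples, arranged from simple to complex (Muresan, Muresan, & Klavans, 2004). The main theorem of Muresan, Muresan and Klavans (2005), henceforth MMK, is the following.

> **Claim (MMK, Theorem 2).** If a normalized LWFG $G$ is conform to a sublanguage $E_\sigma$, and Algorithm 4 extracts the example list $E_R$ from $G$ and $E_\sigma$, then Algorithm 5 returns $G$ on input $(E_R,E_\sigma)$.

MMK argue by induction on the examples. They note that the target rule and the learned rule are both normalized and general enough, and conclude that the two are equal. This inference fails, because different rules can share these properties.

Later work takes another route. Muresan and Rambow (2007) obtain uniqueness of the learned grammar by showing that the search space is a complete lattice. Muresan (2012) constructs the top and bottom of that lattice in order to prove a learnability theorem, and Muresan (2010) studies when the compositional constraints can be learned. These papers have their own assumptions, and we neither reprove nor dispute their results. For context-free grammars, the recovery of structure has been approached through bracketed data (Sakakibara, 1992) and through canonical grammars (Clark, 2015).

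We report two results. Theorem 1 is a corrected form of the Claim, with a necessary and sufficient condition on the parser's cuts. It falls short of the printed statement, and Theorem 2 shows that this is unavoidable: under the printed hypotheses, no learner can always succeed. We know of no earlier counterexample.

We take from MMK the induction on examples, and the observation in their Section 5.1 that the target uses the lowest nonterminals that retain full coverage of the sample. The proof is simpler in what it needs. A single invariant replaces their Representative Examples Theorem. Normalization, minimality of the examples, fixpoint semantics and the grammar lattice are not used, and no lemma or theorem of MMK is assumed.

Section 2 recalls the formalism, and Section 3 treats the representative examples. Section 4 proves the corrected theorem, and Section 5 gives the counterexamples. We keep MMK's numbers for their algorithms and properties.

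## 2. Lexicalized Well-Founded Grammars

**Definition 1.** A *syntagma* is a pair $\sigma=(w,h\bowtie b)$, taken up to renaming of variables. Here $w$ is a nonempty string, the *head* $h$ is a flat feature structure that includes a category, and the *body* $b$ is a list of semantic predicates. Two syntagmas are *equivalent*, written $\equiv$, if their strings and bodies agree. Two sets are equivalent if every member of either has an equivalent in the other.

A *split* of $\sigma$ is a tuple of syntagmas $\tau_j=(w_j,h_j\bowtie b_j)$, $1\le j\le n$, such that $w=w_1\cdots w_n$ and $b=(b_1,\dots,b_n)\nu$ for a variable substitution $\nu$. Its entries are called *chunks*.

**Definition 2.** An *LWFG* consists of a finite lexicon of one-word syntagmas, a finite set of rules $A\to B_1\cdots B_n:\Phi$, and a partial order $\preceq$ on the nonterminals with the start symbol $S$ on top. Each nonterminal other than a lexical category has a rule whose right-hand symbols are all strictly smaller than it.

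A rule acts as a partial map. When its constraint $\Phi$ is satisfied, it sends a tuple of syntagmas with categories $B_1,\dots,B_n$ to a syntagma of category $A$, of which the tuple is a split.

The lexicon and the ontology are given to the learner, so we identify a grammar with its set of rules. We write $L_\sigma(G)$ for the syntagmas derivable from the lexicon, $L_\sigma(A)$ for those of category $A$, and $L_\sigma(r)$ for those derivable with last rule $r$. The *language* of $G$ is $L_\sigma(S)$.

The formalism postulates the following two properties of constraints (MMK, Section 3.2.1).

**P3 (Determinacy).** A syntagma $\sigma$ and a split $\bar\tau$ of it determine one rule $\rho(\sigma,\bar\tau)$ that maps $\bar\tau$ to $\sigma$. Its categories and constraint are computed from the heads. In particular, a grammar rule is recovered in this way from an instance of it.

**P4 (Monotonicity).** If $B'\to B$ is an available rule, generalizing a right-hand symbol $B$ of a rule $q$ to $B'$ gives a rule $q'$ with $L_\sigma(q)\subseteq L_\sigma(q')$.

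## 3. Representative Examples

**Definition 3.** $G$ is *unambiguous* if each derivable nonlexical syntagma has only one possible last rule. For a finite subset $E$ of the language, the *sublanguage* $E_\sigma$ consists of all syntagmas occurring in derivations of members of $E$. It is *complete* if no proper subset of $G$ derives all of it.

The *height* of a syntagma is the least height of a derivation of it. For each nonlexical $\sigma\in E_\sigma$, fix a derivation of that height, and call the arguments of its last rule the *children* of $\sigma$.

MMK's Algorithm 2 sorts $E_\sigma$ by a class attached to each syntagma, and by height within a class. The last step in computing a class takes the maximum with the classes of all subsyntagmas. A child therefore has no greater class than its parent, and it has smaller height. Hence *children precede their parents*. Our proof uses no other property of the order.

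> **Algorithm 4.** Start with $G_0=\emptyset$ and scan the sorted list $E_\sigma$. Skip each syntagma that the current rules derive. Record any other as the next example $\sigma_i$, let $r_i$ be its last rule in $G$, and put $G_i=G_{i-1}\cup\{r_i\}$. Return $E_R=(\sigma_1,\dots,\sigma_m)$.

**Lemma 1.** *Let $G$ be unambiguous and $E_\sigma$ complete. Then the children of $\sigma_i$ lie in $L_\sigma(G_{i-1})$, the rule $r_i$ is not in $G_{i-1}$, and $G_m=G$.*

*Proof.* The current rules always derive everything scanned so far. This is clear when a syntagma is skipped. When $\sigma_i$ is recorded, its children have already been scanned, so $G_{i-1}$ derives them and $G_i$ derives $\sigma_i$. If $r_i$ had been in $G_{i-1}$, then $\sigma_i$ would have been skipped. Finally, $G_m\subseteq G$ derives all of $E_\sigma$, so $G_m=G$ by completeness. □

## 4. Learnability of Lexicalized Well-Founded Grammars

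### 4.1 Assumptions

**Definition 4.** A *chain* is a possibly empty sequence of unary rules $B_{l+1}\to B_l$ of $G$, $1\le l<k$, with $B_l\prec B_{l+1}$ and
$$L_\sigma(B_{l+1})\supsetneq L_\sigma(B_{l+1}\to B_l)\equiv L_\sigma(B_l).$$
A *specialization* of a rule $r$ moves one right-hand symbol down a chain. A *generalization* moves one or more right-hand symbols up chains that do not contain $r$. In both cases the constraint is recomputed by P3, as in the learner below.

**Definition 5.** The *reduced semantics* of a rule $q$ is $\mathbb S(q)=L_\sigma(q)\cap E_\sigma$. The grammar $G$ is *conform* to $E_\sigma$ if it is unambiguous, $E_\sigma$ is complete, and every $r\in G$ satisfies:

- (*general enough*) $\mathbb S(r^+)=\mathbb S(r)$ for each generalization $r^+$;
- (*rich enough*) $\mathbb S(r^-)\subsetneq\mathbb S(r)$ for each specialization $r^-$.

It is *normalized* if no right-hand side of length at least two occurs as a proper part of another.

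Two points of interpretation need to be fixed. The refutation in Theorem 2 depends on neither.

**Reduced semantics.** MMK use the same symbol $\mathbb S$ in the hypotheses and in the learner. We assume that it has the same meaning in both. The rules available below the last step $q$ may be all of $G$, or only the earlier rules together with $q$. Our proof works for either choice.

**Generalization.** MMK's Definition 16 moves one symbol, while their learner moves all symbols at once. We therefore allow several. This is used only for the rule $r_{\max}$ below, where it costs nothing: the learner cannot return $r$ unless $\mathbb S(r)=\mathbb S(r_{\max})$. Excluding $r$ from its own chains only weakens the hypothesis. It prevents $B_2\to B_1$ from being generalized to $B_2\to B_2$.

### 4.2 Relational Learning Algorithm

> **Algorithm 5.** Start with $G'=\emptyset$. For $i=1,\dots,m$:
>
> 1. Choose a split $(\tau_1,\dots,\tau_n)$ of $\sigma_i$ into members of $L_\sigma(G')$, with $n$ as small as possible.
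> 2. Put $chs(j)=\{\tau\in L_\sigma(G'):\tau\equiv\tau_j\}$, ordered by category. The *candidates* are the rules $\rho(\sigma_i,\bar\tau)$ with $\bar\tau\in chs(1)\times\dots\times chs(n)$, ordered componentwise by $\le$.
> 3. Let $r_{\max}$ be the greatest candidate. A candidate $q$ *passes* if $\mathbb S(q)=\mathbb S(r_{\max})$. Add the least passing candidate to $G'$.
>
> Return $G'$.

**Definition 6.** The split chosen in round $i$ is *faithful* if $r_i$ maps some tuple in $chs(1)\times\dots\times chs(n)$ to $\sigma_i$.

Thus a faithful split has the right strings and bodies, while the categories and the constraint remain to be found. By Lemma 1, a faithful split is always available when $G'=G_{i-1}$. Step 1 need not choose it.

MMK's procedure treats each $chs(j)$ as a chain and takes for granted that the minimum in step 3 exists. We make this explicit.

**Definition 7.** A run is *well posed* if the following hold in each round that has $G'=G_{i-1}$ and a faithful split.

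- **W1.** Each $chs(j)$ can be listed so that successive members are obtained from one another by rules of $G'$ that form a chain of $G$.
- **W2.** There is a least passing candidate.

### 4.3 Learnability Theorem

**Theorem 1 (Corrected Induction Theorem).** *Let $G$ be an LWFG conform to $E_\sigma$, normalized or not, and let $E_R$ be given by Algorithm 4. A well-posed run of Algorithm 5 returns $G$ if and only if all its splits are faithful.*

*Proof.* Suppose that the splits are faithful. Assume inductively that round $i$ starts with $G'=G_{i-1}$, and write $r=r_i$. By faithfulness and P3, $r$ is a candidate.

The chains in W1 lie in $G_{i-1}$, which does not contain $r$. So $r_{\max}$ is either $r$ or a generalization of $r$. Since $G$ is general enough, $r$ passes. The least passing candidate $q$ therefore satisfies $q\le r$.

Suppose that $q\ne r$, and choose a position where they differ. Let $r^-$ be the candidate that agrees with $q$ there and with $r$ elsewhere. Then $q\le r^-$, and $r^-$ is a specialization of $r$. By P4 and richness,
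$$\mathbb S(q)\subseteq\mathbb S(r^-)\subsetneq\mathbb S(r)=\mathbb S(r_{\max}).$$
This contradicts the fact that $q$ passes. Hence $q=r$, and the round ends with $G'=G_i$. The output is $G_m$, which equals $G$ by Lemma 1.

Conversely, suppose that the run returns $G$, so that $G'\subseteq G$ throughout. The rule added in round $i$ belongs to $G$ and maps a tuple in $chs(1)\times\dots\times chs(n)$ to $\sigma_i$. The entries of this tuple are derivable in $G$, so the rule is $r_i$ by unambiguity. The split is therefore faithful. □

In particular, every well-posed run succeeds if the children of each $\sigma_i$ form, up to equivalence, its only shortest split over $G_{i-1}$. Moreover, the proof never uses the minimality of $n$. If an annotator replaces step 1 by supplying the strings and bodies of the children, every well-posed run succeeds on every conform grammar.

**Example.** Consider the rules $N_1\to Noun$, $N_1\to Adj\ N_1$ and $N_2\to Det\ N_1$ from MMK's Figure 11. Let $E$ consist of *the child*, *the playful child* and *the nice playful child*. The examples are *child*, *playful child* and *the child*, and each can be cut in only one way. In the second round the candidates are $N_1\to Adj\ Noun$ and $N_1\to Adj\ N_1$. The former misses *nice playful child*, so the latter is chosen. In the third round, *the playful child* excludes $N_2\to Det\ Noun$ in the same way.

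### 4.4 Computing the Reduced Semantics

If $\mathbb S$ refers to the earlier rules together with the candidate, the learner computes it by parsing. If it refers to all of $G$, an annotated sample still suffices for step 3 in the successful runs of Theorem 1.

Let $\mathbb T(q)$ be the set of members of $E_\sigma$ obtained by applying $q$ once to members of $E_\sigma$. Since $E_\sigma$ contains the children of its members, $\mathbb T(r)=\mathbb S(r)$ for the target rule $r$. Hence every candidate $q$ satisfies
$$\mathbb T(q)\subseteq\mathbb S(q)\subseteq\mathbb S(r_{\max})=\mathbb S(r)=\mathbb T(r).$$
So $r$ attains the largest value of $\mathbb T$, and every candidate attaining that value passes. The learner can therefore find $r$ as the least candidate with the largest $\mathbb T(q)$.

## 5. Limits of Learnability

All grammars in this section have the same simple semantics. The words $a,b,c,d$ have lexical categories $A,B,C,D$. The word $a$ has head $[cat=A,\ head=x]$ and body $[x.a=yes]$, and likewise for the other words. Each constraint sets the categories and equates all the $head$ variables. The ontology accepts every body.

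A syntagma is then determined by its category and string, rules act as ordinary context-free rules, and P3 and P4 hold.

### 5.1 A Counterexample to the Printed Theorem

We use the standard method of giving two targets the same data, familiar from Gold (1967).

**Theorem 2.** *There are two normalized LWFGs with different languages that are conform to the same $E_\sigma$ and have the same ordered examples $E_R$. No learner recovers both grammars, or even both languages, from these data. For one of them, every run of Algorithm 5 fails.*

*Proof.* Order the nonterminals as $A\prec B\prec C\prec D\prec X\prec Y\prec Z\prec S$. Both grammars contain
$$X\to AB,\quad Y\to CD,\quad Z\to BC,\quad Z\to CB,\quad S\to XZ,\quad S\to ZY.$$
The seventh rule is $S\to XY$ in $H_1$, and $S\to AZD$ in $H_2$. The rules for $S$ derive the following strings.

| Rule | Grammar | Strings |
|---|---|---|
| $S\to XZ$ | both | $abbc,\ abcb$ |
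| $S\to ZY$ | both | $bccd,\ cbcd$ |
| $S\to XY$ | $H_1$ | $abcd$ |
| $S\to AZD$ | $H_2$ | $abcd,\ acbd$ |

Both grammars are unambiguous, and only $H_2$ derives $acbd$. Both are normalized, since the only right-hand side longer than two is $AZD$, which contains no other.

Take $E=\{abbc,\ cbcd,\ abcd\}$. In both grammars, $E_\sigma$ consists of the four lexical entries and
$$ab_X,\quad cd_Y,\quad bc_Z,\quad cb_Z,\quad abbc_S,\quad cbcd_S,\quad abcd_S,$$
where subscripts give categories. These seven syntagmas have seven different last rules. So $E_\sigma$ is complete, and Algorithm 4 records all seven. There are no unary rules, hence no generalizations or specializations. Both grammars are therefore conform to $E_\sigma$.

Every left-hand side exceeds its right-hand symbols. In this situation the class assigned by Algorithm 2 depends only on the category, and classes are ordered as the categories are. In both grammars, the two-letter examples have height 2 and the four-letter examples have height 3. With the same tie-breaking, the two lists $E_R$ coincide. A learner thus receives the same input for both targets.

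Now run Algorithm 5. The two-letter examples come first. Each has one split, and together they yield the rules for $X$, $Y$ and $Z$. No three-letter string is derivable, and no four-letter example is derivable before its own round. So the only shortest split of each four-letter example is into halves. Each $chs(j)$ is a singleton, which leaves one candidate per round. Every run therefore returns $H_1$, even when the target is $H_2$. □

These runs are well posed. For $H_2$, the failure comes entirely from the unfaithful split $ab\mid cd$, which is shorter than $a\mid bc\mid d$.

### 5.2 The Remaining Assumptions

W1 and W2 do not follow from the printed hypotheses either, and the two meanings of $\mathbb S$ cannot be mixed. Each grammar below is normalized and conform, with $\mathbb S$ evaluated in the whole grammar. Each failure occurs at a faithful split.

**W1 can fail.** Take $U\to A$ and $S\to UB$, with $E=\{ab\}$. The unary rule is not a chain, because $U$ has no other rule. So there are no generalizations or specializations to check. Nevertheless, the chunk $a$ has both categories $A$ and $U$, and the learner chooses $S\to AB$.

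**W2 can fail.** Take
$$U\to A,\quad U\to AB,\quad V\to C,\quad V\to BC,\quad S\to UC,\quad S\to VU,$$
and let $E$ be the whole language $\{ac,abc,ca,cab,bca,bcab\}$. The generalizations $U\to UB$, $V\to BV$ and $S\to UV$ add only syntagmas outside $E_\sigma$. The specializations $S\to AC$, $S\to CU$ and $S\to VA$ lose $abc$, $bca$ and $cab$, respectively.

Break ties in the sort by length, so that $ac$ represents $S\to UC$. In that round $S\to UC$ and $S\to AV$ both pass, but $S\to AC$ does not. There is no least passing candidate.

**The meanings of $\mathbb S$ must agree.** Take $U\to A$, $S\to UB$ and $U\to SC$, with $E=\{ab,abcb\}$. There are no generalizations, and the only specialization, $S\to AB$, loses $abcb$. But $U\to SC$ has not been learned when $ab$ is processed. A learner that evaluates $\mathbb S$ using only the earlier rules and the candidate sees no loss, and chooses $S\to AB$.

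## 6. Conclusions

The induction theorem for normalized LWFGs fails as printed, because a string and its meaning need not reveal where its constituents begin and end. Once the cuts are right and the choices are well posed, a short argument identifies each rule. The target passes because the grammar is general enough, and nothing below it passes because the sample is rich enough. Correct cuts are also necessary for success.

It remains to find linguistically natural conditions on the semantic representation that force every shortest split to be faithful.
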